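# A (1+ε)-tight lower bound for multi-stage robust lot-sizing with setups, budgeted demand and bounded speculation

Claude

*Autonomous unpublished manuscript*

**Abstract** Nace, Poss and Santos compute in polynomial time a lower bound for uncapacitated robust lot-sizing with adjustable setups by dropping the non-anticipativity constraints. That bound can be zero when the optimum is positive. We keep the constraints. When each demand depends on its own parameter and the parameters share one budget, we compute a lower bound $L$ and a non-anticipative policy of worst-case cost at most $(1+\varepsilon)L$. The running time is polynomial in the input size, in $1/\varepsilon$ and in a speculation ratio $\rho$. This ratio equals 1 for Wagner–Whitin costs and never exceeds the ratio of the largest to the smallest unit production cost. Already for $\rho=1$, the budgeted problem is NP-hard, and the $n$-period problem over general polytopes is NP-hard to approximate within $n^{1-\theta}$ for any fixed $\theta>0$. For arbitrary non-negative costs, we solve the problem with interval demands exactly in polynomial time, and we obtain the factor $1+\varepsilon$ relative to a slightly enlarged budget.

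**Keywords** multi-stage robust optimization · lot-sizing · budgeted uncertainty · approximation scheme · complexity

## 1 Introduction

A lot-sizing plan balances the fixed cost of starting production against the costs of holding stock and delivering late. In the robust version, the demands are only known to lie in a given set, and a plan is judged by its worst case. Static models fix the whole plan in advance (Bertsimas and Thiele, 2006; Guillaume et al, 2020). We study the adjustable model, where both the setups and the quantities may depend on the demands observed so far.

Adjustable problems are usually bounded from above by restricting the policies, for instance to affine rules (Ben-Tal et al, 2004) or to rules defined on a partition of the uncertainty set (Bertsimas and Dunning, 2016; Postek and den Hertog, 2016). More is known for convex costs and uncertainty that is unrelated across periods. Affine rules are then optimal for a one-dimensional state (Bertsimas et al, 2010), and robust dual dynamic programming converges (Georghiou et al, 2019). Setup costs violate the first assumption, and a shared budget violates the second.

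Lower bounds have received less attention. The dual decision rules of Kuhn et al (2011) require continuous recourse. The Lagrangian dual rules of Daryalal et al (2023) allow integer recourse, but do not give a prescribed accuracy in polynomial time. The work closest to ours is Nace et al (2017), where the planner is allowed to see the whole scenario in advance. Their Theorem 4 computes this *perfect information* bound, for adjustable setups and any polytope, by a linear program. The bound has no guarantee of quality. We know of no earlier polynomial-time bound that comes within a prescribed factor of the optimum with adjustable setups and budgeted demand.

Our main result, Theorem 2, provides such a bound. For budgeted polytopes with a diagonal deviation matrix, it gives a lower bound and a policy whose values differ by a factor of at most $1+\varepsilon$. The running time is polynomial in the input size, $1/\varepsilon$ and the ratio $\rho$ defined in Section 2.1. It is therefore a fully polynomial-time approximation scheme for the multi-stage problem itself whenever $\rho$ is polynomially bounded. This covers all Wagner–Whitin costs, and both cost families tested by Nace et al (2017), which have $\rho\le2$. Theorem 1 shows that, unless P = NP, one can neither take $\varepsilon=0$ nor allow general polytopes, even for $\rho=1$. Two further results need no bound on $\rho$: an exact algorithm for interval demands (Theorem 3), and a scheme that compares with a slightly larger budget (Theorem 4).

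Several of our tools are classical. Dynamic programming for adjustable problems, with the state of the uncertainty carried along, appears in Minoux (2009) and Shapiro (2011). Rounding costs against a trial value and indexing states by cost follow Hassin (1992) and van Hoesel and Wagelmans (2001). The difficulty is that our state has two continuous coordinates, the inventory and the unspent budget, and the cost-to-go is neither convex nor monotone in the first. The one-dimensional framework of Halman et al (2014) thus does not apply. We round neither coordinate. Instead, we compute the level sets of the rounded cost-to-go exactly, and show that neither a setup decision nor a move of the adversary increases their number of convex pieces.

Section 2 defines the problem. Section 3 recalls the perfect information bound and gives two preliminary estimates. Section 4 contains the hardness results and the algorithms, and Section 5 concludes. Two technical arguments are in the Appendix.

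## 2 Problem description

### 2.1 Deterministic model

Let $H=\{1,\dots,n\}$. Period $t$ has a setup cost $g_t$ and unit costs $c_t$, $h_t$, $p_t$ for production, holding and backlogging. All data are rational and all costs are non-negative. Given demands $d_t\ge0$, a *plan* chooses setups $y_t\in\{0,1\}$ and quantities $x_t\ge0$, with $x_t=0$ whenever $y_t=0$. The net inventories before and after production are
$$J_t=I_{t-1}-d_t,\qquad I_t=J_t+x_t,\qquad I_0=0 .$$
The plan is *feasible* if $I_n\ge0$. Its cost is
$$\kappa=\sum_{t\in H}\bigl(g_ty_t+c_tx_t+f_t(I_t)\bigr),\qquad f_t(I)=h_tI^++p_tI^-,$$
where $I^\pm=\max(\pm I,0)$.

As in Nace et al (2017), let $\omega_t$ be the cheapest unit cost of serving period $t$:
$$\omega_t=\min_{i\in H}\Bigl(c_i+\sum_{l=i}^{t-1}h_l+\sum_{l=t}^{i-1}p_l\Bigr).$$
The *speculation ratio* $\rho$ is the least number $\rho\ge1$ such that $c_t\le\rho\,\omega_t$ for all $t$, and is $+\infty$ if there is none. The Wagner–Whitin condition, under which $c_t=\omega_t$ for all $t$, is the case $\rho=1$. If all $c_t$ are positive, then $\rho\le\max_tc_t/\min_tc_t$, whatever the other costs are.

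### 2.2 Robust model

The demand of period $t$ is $d_t(\xi_t)=\bar d_t+\hat d_t\xi_t$, where $\xi$ ranges over a non-empty polytope $\Xi\subseteq\prod_t[l_t,u_t]$. We assume $d_t\ge0$ on $[l_t,u_t]$. A *policy* assigns a feasible plan to each $\xi\in\Xi$, in such a way that $x_t$ and $y_t$ depend only on $\xi_1,\dots,\xi_t$. Its *cost* is $\sup_{\xi\in\Xi}\kappa(\xi)$. Problem $\mathcal P$ asks for a cheapest policy, and $opt(\mathcal P)$ is the infimum of the costs. Up to the indexing of the holding costs, this is problem $\mathcal P$ of Nace et al (2017) with a diagonal deviation matrix.

We call $\Xi$ *budgeted* if
$$\Xi=\Bigl\{\xi\in\prod_{t\in H}[l_t,u_t]\ :\ \sum_{t\in H}k_t(\xi_t)\le\Gamma\Bigr\},\tag{1}$$
where $\Gamma\ge0$ and each $k_t$ is a convex piecewise linear function, given by its breakpoints, with minimum 0 on $[l_t,u_t]$. The polytope $\Xi_\Gamma$ of Bertsimas and Sim (2004) has $k_t=|\cdot|$ on $[-1,1]$. Definition (1) also allows weighted and asymmetric budgets.

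## 3 Bounds

### 3.1 Perfect information relaxation

Problem $\mathcal{PI}$ lets the whole plan depend on the whole of $\xi$, so $opt(\mathcal{PI})\le opt(\mathcal P)$. Theorem 4 of Nace et al (2017) expresses $opt(\mathcal{PI})$ as a linear program with $O(n^3)$ constraints in addition to those of $\Xi$. Section 4.1 gives instances with $\Xi=\Xi_2$ and $\rho=1$ for which $opt(\mathcal{PI})=0<opt(\mathcal P)$.

### 3.2 Preliminary estimates

Producing each demand in its own period gives a policy of cost at most
$$U_0=\sum_{t\in H}\bigl(g_t+c_t\max\{d_t(l_t),d_t(u_t)\}\bigr).$$
To start a bisection we also need a positive lower bound, however crude. The next lemma is proved in Appendix A.

**Lemma 1** *In polynomial time one can find either a policy of cost 0 or a rational number $L_0$ with $0<L_0\le opt(\mathcal P)$.*

The second estimate is the reason why $\rho$ enters the running time.

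**Lemma 2** *Every feasible plan of cost $\kappa$ satisfies $\omega_t|I_t|\le\kappa$ for all $t\in H$.*

*Proof* The definition of $\omega$ gives $\omega_t\le c_t$, $\omega_{t+1}\le\omega_t+h_t$ and $\omega_t\le\omega_{t+1}+p_t$. Since demands are non-negative, $I_{t+1}^+\le I_t^++x_{t+1}$ and $I_t^-\le I_{t+1}^-+x_{t+1}$. Therefore
$$\omega_{t+1}I_{t+1}^+\le\omega_tI_t^++h_tI_t^++c_{t+1}x_{t+1},\qquad
\omega_tI_t^-\le\omega_{t+1}I_{t+1}^-+p_tI_t^-+c_{t+1}x_{t+1}.$$
Iterate the first inequality from $\omega_1I_1^+\le c_1x_1$, and the second from $I_n^-=0$. □

## 4 Solving the problem with non-anticipativity

We first determine what cannot be done in polynomial time. We then give the approximation scheme for budgeted polytopes, and finish with the results that do not depend on $\rho$.

### 4.1 Hardness

Consider $r$ items with values $v_j>0$ and sizes $\alpha_j\in(0,1]$, and a number $s>0$ with $2s\le\min_j\alpha_j$. Put $\tau_j=\alpha_j-2s$ and $M=\sum_jv_j/s$. Item $j$ receives three periods:

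| period | demand | non-zero costs |
|---|---|---|
| $3j-2$ | $0$ | none |
| $3j-1$ | $1+\zeta_j$ | $g=v_j$, $p=M$ |
| $3j$ | $1+\tau_j$ | $h=M$ |

Here $\zeta_j=\xi_{3j-1}\in[-1,1]$. The other coordinates of $\xi$ do not affect the demands, and we set them to 0 in the scenarios below. Since $c=0$, we have $\rho=1$. Also $opt(\mathcal{PI})=0$, because a planner who knows $\zeta_j$ produces $1+\zeta_j$ in period $3j-2$.

For a set $S$ of items, let $\zeta^S$ have entries $\alpha_j$ on $S$ and 0 elsewhere. For $m\in S$, let $\zeta^{S,m}$ agree with $\zeta^S$ before $m$, equal $-1$ at $m$, and vanish after $m$. Call $S$ *admissible* if all these scenarios belong to $\Xi$.

**Lemma 3** *Some policy pays $\sum_{j:\zeta_j>\tau_j}v_j$ in each scenario. If $S$ is admissible, every policy has cost at least $\sum_{j\in S}v_j$.*

*Proof* For the first claim, produce $1+\tau_j$ in period $3j-2$. If $\zeta_j>\tau_j$, cover the shortage by a setup in period $3j-1$. At most $1+\tau_j$ units remain, so free production in period $3j$ brings the inventory back to 0.

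For the second claim, run the policy on $\zeta^S$. Suppose that $I_{3m-2}\ge1+\tau_m+s$ for some $m\in S$. By non-anticipativity, the same holds under $\zeta^{S,m}$. In that scenario $I_{3m}\ge s$, which costs at least $Ms=\sum_jv_j$. Otherwise $J_{3j-1}<-s$ under $\zeta^S$ for every $j\in S$. Each of these periods then costs at least $\min(v_j,Ms)=v_j$. □

**Theorem 1** *The following hold already for $\rho=1$.*

*(a) Computing $opt(\mathcal P)$ is NP-hard for $\Xi=\Xi_\Gamma$ with $\Gamma=2$.*

*(b) For general polytopes and every fixed $\theta\in(0,1)$, approximating $opt(\mathcal P)$ within a factor $n^{1-\theta}$ is NP-hard.*

*Proof* (a) Take a knapsack instance with values $v_1,\dots,v_{r-1}$, integer capacity $Z$ and integer weights $1\le z_j\le Z$. Set $\alpha_j=z_j/Z$ for $j<r$, and
$$\alpha_r=1,\qquad v_r=1+\sum_{j<r}v_j,\qquad s=\frac1{2rZ}.$$
In any scenario, the items with $\zeta_j>\tau_j$ have total size less than $2+1/Z$, hence at most 2. If item $r$ is among them, the others fit in the knapsack. If it is not, their total value is below $v_r$. Conversely, any knapsack solution together with item $r$ is admissible. By Lemma 3, $opt(\mathcal P)$ equals $v_r$ plus the knapsack optimum.

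(b) Given a graph on $r$ vertices, set $\alpha_j=v_j=1$ and $s=1/4$. Define $\Xi$ by $\zeta\in[-1,1]^r$ and $\zeta_i+\zeta_j\le1$ for each edge $ij$. The vertices with $\zeta_j>1/2$ form a stable set, and every stable set is admissible. Hence $opt(\mathcal P)$ is the stability number. This number is NP-hard to approximate within $r^{1-\theta'}$ for every fixed $\theta'\in(0,1)$ (Zuckerman, 2007), and $n=3r$. □

The instances in (a) also show why the budget cannot simply be rounded. With two unit-value items of total weight $Z+1$, raising $\Gamma$ by $1/Z$ raises the optimum from 4 to 5.

### 4.2 Budgeted polytopes

Let $\Xi$ be budgeted and $\rho$ finite. Fix a rational trial value $U>0$ and a positive integer $N$. Put $\delta=U/N$ and $\lambda=\lceil\rho\rceil+1$. We write $c_tx_t=c_tI_t-c_tJ_t$ and round the two terms separately. Define
$$
\begin{aligned}
a_t(J)&=-\lfloor c_tJ/\delta\rfloor &&\text{if } c_t|J|\le\lambda U,\\
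b_t(I)&=\lfloor c_tI/\delta\rfloor+\lfloor f_t(I)/\delta\rfloor &&\text{if } c_t|I|\le\lambda U,\ f_t(I)\le U,\text{ and } (t<n\text{ or }I\ge0),\\
G_t&=\lfloor g_t/\delta\rfloor &&\text{if } g_t\le U.
\end{aligned}
$$
Each quantity is $+\infty$ when its condition fails. Let $R=(\lambda+1)N$. The functions $a_t$ and $b_t$ are step functions with at most $2R+3$ steps, and all finite values above lie in $[-R,R]$. The *rounded cost* of a plan is
$$\tilde\kappa=\sum_{t\in H}\bigl(a_t(J_t)+G_ty_t+b_t(I_t)\bigr),$$
with the convention $\infty\cdot0=0$.

**Lemma 4** *A feasible plan with $\kappa\le U$ has $\tilde\kappa\le N+n$. A plan with $\tilde\kappa\le N+n$ is feasible and has $\kappa\le(1+4n/N)U$.*

*Proof* If $\tilde\kappa$ is finite, then $I_n\ge0$. Each period has at most three floors with a plus sign and one with a minus sign, so
$$\kappa-3n\delta\le\delta\tilde\kappa\le\kappa+n\delta .$$
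This proves the second claim. For the first, it remains to check that $\tilde\kappa$ is finite. Lemma 2 gives $c_t|I_t|\le\rho U$, and hence $c_t|J_t|\le c_t|I_t|+c_tx_t\le\lambda U$. The other conditions follow from $\kappa\le U$ and feasibility. □

Let $\gamma\ge0$ denote the unspent budget. Starting from $V_{n+1}=0$, define on $\mathbb R\times[0,\infty)$
$$A_t(I,\gamma)=b_t(I)+V_{t+1}(I,\gamma),\tag{2}$$
$$S_t(J,\gamma)=\min\Bigl\{A_t(J,\gamma),\ G_t+\min_{I\ge J}A_t(I,\gamma)\Bigr\},\tag{3}$$
$$W_t(J,\gamma)=a_t(J)+S_t(J,\gamma),\tag{4}$$
$$V_t(I,\gamma)=\max\bigl\{W_t\bigl(I-d_t(\xi_t),\,\gamma-k_t(\xi_t)\bigr):\ \xi_t\in[l_t,u_t],\ k_t(\xi_t)\le\gamma\bigr\}.\tag{5}$$
These functions are non-decreasing in $\gamma$. They take finitely many values in $\mathbb Z\cup\{+\infty\}$, so all extrema are attained.

Since $\min k_t=0$, every partial scenario within the budget extends to a point of $\Xi$. Against any policy, choosing a maximizer in (5) period after period therefore produces a scenario of rounded cost at least $V_1(0,\Gamma)$. Conversely, choosing minimizers in (3) keeps the rounded cost at most $V_1(0,\Gamma)$ in every scenario.

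We evaluate the recursion through the level sets
$$[F]_v=\{(I,\gamma):\gamma\ge0,\ F(I,\gamma)\ge v\},\qquad v\in\mathbb Z.$$
They are *upper sets*: if they contain $(I,\gamma)$, they contain $(I,\gamma')$ for all $\gamma'\ge\gamma$. Define
$$E(B)=\{(J,\gamma):(I,\gamma)\in B\text{ for all }I\ge J\},\qquad K_t=\{(d_t(\xi_t),k):\xi_t\in[l_t,u_t],\ k\ge k_t(\xi_t)\}.$$
The set $K_t$ is convex. Steps (3) and (5) become
$$[S_t]_v=[A_t]_v\cap E\bigl([A_t]_{v-G_t}\bigr),\qquad [V_t]_v=[W_t]_v+K_t,\tag{6}$$
where $+$ is the Minkowski sum. If $G_t=+\infty$, then simply $S_t=A_t$.

A set $B\subseteq\mathbb R^2$ is *convex over* an interval $Q$ if $B\cap(Q\times\mathbb R)$ is convex, possibly empty. Intervals may be open, closed, half-open or single points. Let $\mu(B)$ be the least number of intervals that partition $\mathbb R$ and over each of which $B$ is convex. The next two lemmas show that neither operation in (6) increases $\mu$. They do not require the sets to be open or closed.

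**Lemma 5** *Let $B\subseteq B'$ be upper sets. If $B$ is convex over $Q$, then so is $B\cap E(B')$. In particular, $\mu(B\cap E(B'))\le\mu(B)$.*

*Proof* Let $(I_1,\gamma_1)$ and $(I_2,\gamma_2)$ belong to $B\cap E(B')$, with $I_1\le I_2$ in $Q$. The segment joining them lies in $B$. Let $(I,\gamma)$ be a point of this segment and let $I'\ge I$. We must show that $(I',\gamma)\in B'$.

If $\gamma\ge\gamma_1$, this follows from $(I',\gamma_1)\in B'$. Otherwise $\gamma_2\le\gamma$. If $I'\ge I_2$, it follows from $(I',\gamma_2)\in B'$. If $I'<I_2$, the segment from $(I,\gamma)$ to $(I_2,\gamma_2)$ contains a point with abscissa $I'$ and ordinate at most $\gamma$. That point lies in $B\subseteq B'$, and $B'$ is an upper set. □

The bound in Lemma 5 does not involve $\mu(B')$. This is what keeps the number of pieces from doubling at each setup decision. The next proof uses an exchange argument of Monge type, familiar in lot-sizing from Aggarwal and Park (1993).

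**Lemma 6** *If $B$ is an upper set and $K$ is convex, then $\mu(B+K)\le\mu(B)$.*

*Proof* Let $Q_1,\dots,Q_m$ partition $\mathbb R$ from left to right, with each $B_j=B\cap(Q_j\times\mathbb R)$ convex. The sets $C_j=B_j+K$ are convex upper sets whose union is $B+K$. For each $I$, the fibres $C_j(I)=\{\gamma:(I,\gamma)\in C_j\}$ are totally ordered by inclusion. We claim that
$$i<j,\quad I<I',\quad C_j(I)\supsetneq C_i(I)\quad\Longrightarrow\quad C_j(I')\supseteq C_i(I').\tag{7}$$

Take $\gamma\in C_j(I)\setminus C_i(I)$ and any $\gamma'\in C_i(I')$. Write $(I,\gamma)=P_j+Y$ and $(I',\gamma')=P_i+Y'$, with $P_i\in B_i$, $P_j\in B_j$ and $Y,Y'\in K$. Let $z_i<z_j$ be the abscissas of $P_i$ and $P_j$. Those of $Y$ and $Y'$ are $I-z_j$ and $I'-z_i$, and $I-z_i$ lies between them. Hence, for some $\theta\in[0,1]$,
$$P_i+\theta Y+(1-\theta)Y'=(I,\eta)\in C_i,\qquad P_j+(1-\theta)Y+\theta Y'=(I',\eta')\in C_j,$$
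with $\eta+\eta'=\gamma+\gamma'$. Since $\gamma\notin C_i(I)$, we have $\eta>\gamma$. Thus $\eta'<\gamma'$, and $\gamma'\in C_j(I')$. This proves (7).

Let $j(I)$ be the least index whose fibre at $I$ is largest, and put $j^*(I')=\max_{I\le I'}j(I)$. The fibre of $C_{j^*(I')}$ at $I'$ is also largest. Indeed, if $j^*(I')=j(I)>j(I')$, then (7) applies with $i=j(I')$ and $j=j(I)$. The function $j^*$ is non-decreasing, so it splits $\mathbb R$ into at most $m$ intervals on which it is constant. Over each of them, $B+K$ coincides with a single convex set $C_j$. □

**Lemma 7** *In time polynomial in $N$, $\rho$ and the sizes of the input and of $U$, one can either certify that $opt(\mathcal P)\ge U$ or construct a policy of cost at most $(1+4n/N)U$.*

*Proof* Put $v^*=N+n+1$. If $(0,\Gamma)\in[V_1]_{v^*}$, then Lemma 4 shows that no policy has cost at most $U$. Otherwise, the minimizers in (3) define a policy of cost at most $(1+4n/N)U$, again by Lemma 4. We show that this set and this policy can be computed.

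*Levels needed.* In steps (2), (3) and (4), level $v$ of the new function depends only on levels of the previous function within distance $R$ of $v$. Step (5) does not change the level. For a function that is followed by $j$ steps of types (2)–(4), we therefore keep the levels with $|v-v^*|\le jR$. There are at most $\Lambda=6nR+1$ of them. Let $\Phi(F)$ be the sum of $\mu([F]_v)$ over the levels kept for $F$.

*Number of pieces.* Each level set of $V_{n+1}$ is empty or a half-plane, so $\Phi(V_{n+1})=\Lambda$. By (6) and Lemmas 5 and 6, steps (3) and (5) do not increase $\Phi$.

Steps (2) and (4) replace a function $F$ by $e+F$, where $e$ takes constant values $e_1,\dots,e_m$ on intervals $Q_1,\dots,Q_m$ and $m\le2R+3$. Let $\mu_i(B)$ be the least number of intervals that partition $Q_i$ and over each of which $B$ is convex. Taking the common refinement of two partitions of the line gives
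$$\mu(B)\le\sum_{i=1}^m\mu_i(B)\le\mu(B)+m-1.\tag{8}$$
If $e_i$ is finite, then $[e+F]_v$ coincides with $[F]_{v-e_i}$ over $Q_i$. The map $v\mapsto v-e_i$ sends the levels kept for $e+F$ injectively to levels kept for $F$. If $e_i=+\infty$, then $\mu_i([e+F]_v)=1$. In both cases
$$\sum_v\mu_i([e+F]_v)\le\sum_v\mu_i([F]_v),$$
where each sum runs over the levels kept for its function. Summing over $i$ and using (8), we obtain
$$\Phi(e+F)\le\Phi(F)+(2R+2)\Lambda .$$
There are $2n$ such steps. Every function in the recursion thus satisfies
$$\Phi\le\Lambda\bigl(1+2n(2R+2)\bigr)=O(n^2\rho^2N^2).\tag{9}$$
The non-vertical edges of the level sets are horizontal or parallel to an edge of some $K_t$. Appendix B deduces from this and (9) that all kept sets can be computed exactly in polynomial time.

*The policy.* Maintain a level $v$, initially $v^*$, such that $V_t(I_{t-1},\gamma)<v$ at the start of period $t$. After observing $\xi_t$, subtract $k_t(\xi_t)$ from $\gamma$ and $a_t(J_t)$ from $v$. Then $S_t(J_t,\gamma)<v$.

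If $(J_t,\gamma)\notin[A_t]_v$, do not produce. Otherwise, scan the horizontal line at height $\gamma$ for some $I_t\ge J_t$ with $(I_t,\gamma)\notin[A_t]_{v-G_t}$. Produce up to $I_t$ and subtract $G_t$ from $v$. In both cases, finish by subtracting $b_t(I_t)$ from $v$.

Only kept levels are consulted. At the end $v>0$, so the rounded cost is less than $v^*$. □

**Theorem 2** *Let $\Xi$ be a budgeted polytope, let $\rho$ be finite, and let $\varepsilon\in(0,1]$. In time polynomial in the input size, $\rho$ and $1/\varepsilon$, one can compute a number $L$ and a policy for $\mathcal P$ such that*
$$L\ \le\ opt(\mathcal P)\ \le\ \text{cost of the policy}\ \le\ (1+\varepsilon)L .$$

*Proof* If Lemma 1 returns a policy of cost 0, take $L=0$. Otherwise set $N=\lceil12n/\varepsilon\rceil$. We maintain a lower bound $L\le opt(\mathcal P)$, a number $\bar U\ge L$, and a policy of cost at most $(1+\varepsilon/3)\bar U$. Initially $L=L_0$ and $\bar U=U_0$.

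Apply Lemma 7 with $U=(L+\bar U)/2$. If it certifies that $opt(\mathcal P)\ge U$, set $L=U$. If it returns a policy, keep that policy and set $\bar U=U$. After $O(1+\log(U_0/(\varepsilon L_0)))$ rounds, which is polynomially many, we have $\bar U\le(1+\varepsilon/3)L$. The result follows from $(1+\varepsilon/3)^2\le1+\varepsilon$. □

Replacing $L$ by $\max\{L,opt(\mathcal{PI})\}$ preserves the theorem and gives a bound that is never weaker than the perfect information bound.

**Corollary 1** *Over budgeted polytopes, $\mathcal P$ has a fully polynomial-time approximation scheme for Wagner–Whitin costs. It also has one for arbitrary non-negative setup, holding and backlogging costs when $\max_tc_t/\min_tc_t$ is polynomially bounded.*

### 4.3 Unrestricted speculation

When there is no budget to track, the second coordinate in Lemmas 5 and 6 can record the cost itself, and no rounding is needed. The resulting structure extends the piecewise concavity of deterministic lot-sizing (Zangwill, 1966).

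**Theorem 3** *Let $\Xi=\prod_t[l_t,u_t]$. For arbitrary non-negative costs, $opt(\mathcal P)$ and an optimal policy can be computed in polynomial time.*

*Proof* Let $\mathcal D_t=d_t([l_t,u_t])$. Set $W_n(J)=h_nJ$ for $J\ge0$ and $W_n(J)=g_n-c_nJ$ for $J<0$. The exact recursion is $V_t(I)=\sup_{d\in\mathcal D_t}W_t(I-d)$ and, for $t<n$,
$$A_t(I)=c_tI+f_t(I)+V_{t+1}(I),\qquad S_t(J)=\min\Bigl\{A_t(J),\ g_t+\min_{I\ge J}A_t(I)\Bigr\},\qquad W_t(J)=S_t(J)-c_tJ .$$
By induction, these functions are finite, piecewise linear with possible jumps, and lower semicontinuous. Moreover $A_t$ is bounded below on each $[J,\infty)$. The minima are therefore attained and define a policy of cost at most $V_1(0)$. The adversary can approach each supremum arbitrarily closely, so $opt(\mathcal P)=V_1(0)$.

Associate with a function $F$ the upper set $B_F=\{(I,\gamma):\gamma\ge-F(I)\}$. It is convex over $Q$ exactly when $F$ is concave on $Q$. We have $\mu(B_{W_n})\le2$, and the steps of the recursion act as follows.

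- Adding a linear function does not change $\mu$, and adding $f_t$ raises it by at most one.
- Since $B_{S_t}=B_{A_t}\cap E(B_{A_t+g_t})$, Lemma 5 gives $\mu(B_{S_t})\le\mu(B_{A_t})$.
- The lower boundary of $B_{W_t}+(\mathcal D_t\times\{0\})$ is $-V_t$. The lower boundary of a convex set is a convex function, so Lemma 6 gives $\mu(B_{V_t})\le\mu(B_{W_t})$.

Every function thus has at most $n+1$ concave pieces.

It remains to count slopes. Away from breakpoints, the slope of $W_t$ at $J$ is $-c_t$ or the slope of $f_t+V_{t+1}$ at $J$, with $V_{n+1}=0$. The slope of $V_t$ at $I$ is 0 or a slope of $W_t$ at some $J\le I$, because demands are non-negative. Put $\Sigma^-_{n+1}=\emptyset$, $\Sigma_{n+1}=\{0\}$ and
$$\Sigma_t^-=\{0,-c_t\}\cup(\Sigma_{t+1}^--p_t),\qquad \Sigma_t=\Sigma_t^-\cup(\Sigma_{t+1}+h_t).$$
By induction, the slopes of $V_t$ and $W_t$ lie in $\Sigma_t^-$ on $(-\infty,0)$ and in $\Sigma_t$ everywhere. Since $|\Sigma_t^-|\le2n$ and $|\Sigma_t|=O(n^2)$, all functions have $O(n^3)$ linear pieces. By Appendix B, they can be computed in polynomial time. □

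For budgeted polytopes, the dependence on $\rho$ can be traded for a small change in the budget. Let $\mathcal P^\varepsilon$ be problem $\mathcal P$ with $\Gamma$ replaced by $(1+\varepsilon)\Gamma$.

**Theorem 4** *Let $\Xi$ be budgeted, let the costs be arbitrary and non-negative, and let $\varepsilon\in(0,1]$. In time polynomial in the input size and $1/\varepsilon$, one can compute a number $L\le opt(\mathcal P^\varepsilon)$ and a policy for $\mathcal P$ of cost at most $(1+\varepsilon)L$.*

*Proof* If $\Gamma=0$, then $\Xi$ is a product of intervals and Theorem 3 applies. Otherwise put $T=\lceil n/\varepsilon\rceil$ and $\tilde k_t=\lfloor Tk_t/\Gamma\rfloor$. The scenarios with $\sum_t\tilde k_t(\xi_t)\le T$ include all of $\Xi$, and they respect the budget $(1+\varepsilon)\Gamma$.

Given $U$, $N$ and $\delta=U/N$, let $\tilde f_t=\lceil f_t/\delta\rceil$. Let $\tilde q_t(0)=0$ and $\tilde q_t(x)=\lceil(g_t+c_tx)/\delta\rceil$ for $x>0$. Replace all values above $N$, and $\tilde f_n(I)$ for $I<0$, by $+\infty$. Starting from $V_{n+1}=0$, define for $j=0,\dots,T$
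$$A_t(I,j)=\tilde f_t(I)+V_{t+1}(I,j),\qquad W_t(J,j)=\min_{x\ge0}\bigl(\tilde q_t(x)+A_t(J+x,j)\bigr),$$
and define $V_t$ by (5) with $\tilde k_t$ in place of $k_t$. If $V_1(0,T)>N+2n$, then $opt(\mathcal P^\varepsilon)\ge U$. Otherwise we obtain a policy for $\mathcal P$ of cost at most $(1+2n/N)U$.

For fixed $j$, the level sets are subsets of the line, and $O(nN)$ levels are needed. We count their connected components.

The set $X_l=\{x\ge0:\tilde q_t(x)\le l\}$ is an interval containing 0, and
$$\{W_t(\cdot,j)<v\}=\bigcup_{l=0}^N\bigl(\{A_t(\cdot,j)<v-l\}-X_l\bigr).$$
Each component of this set contains a component of $\{A_t(\cdot,j)<v\}$. Passing to complements, production adds at most two components to each level set.

The sets $Y_i=\{d_t(\xi_t):\tilde k_t(\xi_t)\le i\}$ are intervals with a common point $d^0$. Since $W_t$ is non-decreasing in $j$,
$$\{V_t(\cdot,j)\ge v\}=\bigcup_{i=0}^j\bigl(\{W_t(\cdot,j-i)\ge v\}+Y_i\bigr),$$
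and each component of this set contains a component of $\{W_t(\cdot,j)\ge v\}+d^0$. The adversary therefore adds no component.

Finally, the argument based on (8) shows that adding $\tilde f_t$ raises the total number of components by $O(N)$ times the number of levels. For each function and each $j$, the total thus stays $O(n^2N^2)$.

Every finite endpoint is a signed sum of $O(n)$ endpoints of the sets $X_l$, the sets $Y_i$ and the steps of the functions $\tilde f_t$. The test therefore takes polynomial time, and the policy is read from the level sets as in Lemma 7. Since $opt(\mathcal P)\le opt(\mathcal P^\varepsilon)$, Lemma 1 and the bisection of Theorem 2 complete the proof. □

## 5 Concluding remarks

For budgeted demand and a polynomially bounded speculation ratio, robust lot-sizing with adjustable setups can be approximated to any accuracy in polynomial time without relaxing non-anticipativity. For general polytopes, no polynomial-time bound has a comparable guarantee unless P = NP.

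Our results are theoretical, and we report no experiments. The estimate (9) allows $O(n^4\rho^2/\varepsilon^2)$ convex pieces per function, so the perfect information bound is likely to remain much cheaper to compute. We do not know whether the dependence on $\rho$ can be removed without enlarging the budget. Production capacities and non-diagonal deviation matrices are also outside the scope of our proofs.

## A Proof of Lemma 1

Call period $t$ *free* if $c_t=g_t=0$. Let $i(j)$ be the last free period not later than $j$, with $i(j)=0$ if there is none. Put $H^-=\{j:p_j>0\}\cup\{n\}$ and $H^+=\{t:h_t>0\}$. Write $D_t(\xi)$ and $X_t(\xi)$ for the cumulative demand and production, and write $\xi\sim_i\xi'$ when two scenarios agree in their first $i$ coordinates. Let $\Delta$ be the largest of 0 and the following values:

1. $\max\{D_j(\xi):\xi\in\Xi\}$, for $j\in H^-$ with $i(j)=0$;
2. $\max\{D_j(\xi')-D_t(\xi):\xi,\xi'\in\Xi,\ \xi\sim_{i(j)}\xi'\}$, for $j\in H^-$ and $t\in H^+$ with $1\le i(j)\le t$.

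These are $O(n^2)$ linear programs of polynomial size. For a budgeted polytope, one auxiliary variable represents each term $k_t(\xi_t)$.

Suppose that $\Delta=0$. Define
$$X_t(\xi)=\max\Bigl(\{0\}\cup\bigl\{D_j(\xi'):j\in H^-,\ 1\le i(j)\le t,\ \xi'\in\Xi,\ \xi'\sim_{i(j)}\xi\bigr\}\Bigr).$$
This rule is non-anticipative and can be evaluated by linear programming. It is non-decreasing in $t$ and increases only in free periods. For $j\in H^-$ we have $X_j\ge D_j$, by construction if $i(j)\ge1$ and by item 1 otherwise. For $t\in H^+$ we have $X_t\le D_t$, by item 2. The rule is therefore a policy of cost 0.

Suppose that $\Delta>0$. Then some cost coefficient is positive; let $\pi$ be the smallest positive one. Consider a policy of cost $U<\pi$. It never pays a positive setup cost, so in each scenario it produces at most $U/\pi$ units outside the free periods. Moreover, $I_j\ge-U/\pi$ for $j\in H^-$ and $I_t\le U/\pi$ for $t\in H^+$. In item 1 this gives $D_j(\xi)\le2U/\pi$. In item 2 it gives
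$$D_j(\xi')\le X_{i(j)}(\xi')+\frac{2U}{\pi}=X_{i(j)}(\xi)+\frac{2U}{\pi}\le X_t(\xi)+\frac{2U}{\pi}\le D_t(\xi)+\frac{3U}{\pi}.$$
Hence $U\ge\pi\Delta/3$, and we can take $L_0=\pi\min\{1,\Delta/3\}$. □

## B Representation of the level sets

For Section 4.2, let $\Sigma$ consist of 0 and the slopes of the non-vertical edges of $K_1,\dots,K_n$. We store an upper set by a partition of $\mathbb R$ into *cells*, which are points or open intervals. Over each cell the set is empty, or is given by $\gamma\ge\sigma I+\beta$ or by $\gamma>\sigma I+\beta$, with $\sigma\in\Sigma$. After each operation we delete every breakpoint across which a single formula remains valid.

*Number of cells.* Suppose that a stored set $B$ is convex over $Q$. The abscissas in $Q$ with a non-empty fibre form an interval. On its interior, the lower boundary of $B$ is a continuous convex function, so it has at most $|\Sigma|$ linear pieces. On each piece, the boundary points that belong to $B$ form an interval, by convexity. Hence $B$ has $O(|\Sigma|\,\mu(B))$ cells.

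*Operations.* Each operation below preserves this form and uses a number of arithmetic operations polynomial in the sizes of its arguments.

- Adding a step function only cuts and concatenates lists of cells.
- Intersections and unions are upper and lower envelopes. They are found by splitting at all breakpoints and all crossings of two lines, and then comparing cell by cell.
- The set $E(B)$ is found by a right-to-left scan that keeps the smallest fibre met so far, or the intersection of these fibres if none is smallest. Its lower boundary consists of portions of that of $B$ and of horizontal segments.
- The set $B+K_t$ is the union, over the cells, of the sum of $K_t$ and the part of $B$ above the cell. Each such sum is convex, with edges parallel to those of its summands. Its strict and weak inequalities are obtained by Fourier–Motzkin elimination of two variables.

*Size of the numbers.* The stored numbers are breakpoints and intercepts. Call *constants* the endpoints of the steps of $a_t$ and $b_t$, the vertex coordinates of the sets $K_t$, the slopes $\sigma\in\Sigma$, and the numbers $1/(\sigma-\sigma')$ for distinct $\sigma,\sigma'\in\Sigma$. There are polynomially many constants, each of polynomial size.

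A new stored number arises from a bounded number of the following operations: adding two vertices, drawing a line with slope in $\Sigma$ through a point, evaluating such a line, and intersecting two such lines. It is therefore a linear combination of $O(1)$ old numbers and constants, whose coefficients are, up to sign, products of $O(1)$ constants.

Let $q$ be the product of the denominators of the constants, and let $C\ge2$ bound their absolute values. After the $4n$ steps of the recursion, each stored number has a denominator dividing $q^{O(n)}$ and an absolute value at most $C^{O(n)}$. Its size is thus polynomial.

The same argument applies to the sets $B_F$ of Theorem 3. There, $\Sigma$ consists of the polynomially many possible slopes of the functions $-A_t$, $-S_t$, $-W_t$ and $-V_t$. The cost coefficients and the endpoints of the intervals $\mathcal D_t$ are added to the constants. Adding $f_t$ or a linear function changes the formulas cell by cell, after a possible cut at 0.
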